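# Polynomial Branch-and-Bound Trees for Random Separable Quadratic UFL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze branch-and-bound for uncapacitated facility location (UFL) with separable convex quadratic transportation costs. Place $n$ customers and $m=\Theta(n)$ facilities, $m\le n$, uniformly in a cube in $\mathbb R^d$. Let the cost coefficients be the distances, and let the opening costs be independent and uniform on $[0,1]$. In the plane, best-bound search on the perspective relaxation, with a fixed branching priority, proves optimality with $n^{O(1)}$ nodes with probability $1-o(1)$. With the natural relaxation, every variable-branching tree has $2^{\Omega(n^{2/3})}$ leaves with probability $1-o(1)$. For $d\ge3$ the perspective tree has size bounded in probability. For $d=1$ the expected logarithm of its size is at least $n^{2/3}/\operatorname{polylog} n$.

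The upper bounds hold for a wider range of parameters. In part of that range, planar trees need $n^{\Omega(1)}$ leaves with probability bounded away from zero. Our main tool is a tree-size bound for convex 0/1 programs with independent random linear costs and small coordinatewise curvature.

**Keyword(s):** facility location, mixed integer nonlinear programming, branch-and-bound, perspective relaxation, probabilistic analysis

## Introduction

After its continuous variables are minimized out, a convex MINLP (Mixed Integer NonLinear Program) with binary variables takes the form

$$\mathrm P:\qquad z^*=\min\{G(y):=F(y)+c^Ty\ :\ y\in\{0,1\}^m\},$$

where $F:[0,1]^m\to[0,\infty]$ is convex and lower semicontinuous. Different formulations of a problem give different functions $F$ that agree on $\{0,1\}^m$. We ask when a formulation is strong enough for B&B (Branch-and-Bound) to finish in polynomially many nodes.

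Günlük, Lee and Weismantel [10] sought to shrink the B&B tree for UFL with separable quadratic transportation costs. Their inequalities closed most of the gap of the natural relaxation. The perspective reformulation [9, 11] then did much better, and random planar instances with thousands of facilities are now solved exactly [8]. We know of no earlier theorem that accounts for this performance.

We study the random model of Section 1.2. It has a scale parameter $k$, which is $\Theta(n^{2/3})$ in the setting of the abstract. Under the parameter conditions (2), we prove the following.

- **In the plane,** B&B on the perspective relaxation, with best-bound node selection and an explicit branching priority, uses $n^{O(1)}$ nodes with high probability (Theorem 3.4).
- **In dimension $d\ge3$,** the number of nodes is bounded in probability, for best-bound selection and any choice of fractional branching variable. The same holds for arbitrary coefficient matrices whose entries have bounded ratio (Theorem 3.5).
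- **The natural relaxation** needs $2^{\Omega(k)}$ leaves with high probability, when $d\ge2$ and $k=o(m)$ (Theorem 4.1).
- **The plane is the critical case.** For uniform points and opening costs uniform on $[0,\sigma]$, planar perspective trees need $n^{\Omega(1)}$ leaves with probability $\Omega(1)$ when $n^\varepsilon\le k\le\sqrt n$ and $k=o(m)$. On the line, the expected logarithm of their size is at least $k/\operatorname{polylog}n$ when $n^\varepsilon\le k\le m^{1-\varepsilon}$ (Theorems 4.3 and 4.4).

We count nodes, with each relaxation solved exactly, and we make no attempt to obtain a small exponent.

The closest earlier work concerns linear programs. Dey, Dubey and Molinaro [5], building on Dyer and Frieze [7], proved polynomial tree bounds for random binary programs with a fixed number of constraints. Borst et al. [3, 4] extended these to other distributions. For random two-stage packing programs with many scenarios, Dey, Molinaro and Xu [6] obtain quasi-polynomial branch-and-price trees. For linear location problems the known results point the other way: Ahn et al. [1] proved superpolynomial lower bounds for random $k$-median instances under the strong relaxation.

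From [3, 5] we take the idea of charging nodes to sets of variables with small total reduced cost. Integrating over one cost coefficient at a time is standard in smoothed analysis [2]. Coordinatewise optimality conditions, which we use only in the analysis, are used algorithmically in [13]. The new point is that curvature can replace the number of constraints. A variable is fractional with probability at most its curvature times the density of its cost, and these bounds multiply over sets of variables. For planar UFL they sum to $O(\ln n)$, because $\int\|x\|^{-2}\,dx$ diverges logarithmically.

Section 1 defines the problem. Section 2 proves the general tree bound, and Section 3 applies it to UFL. Section 4 contains the lower bounds. Section 5 answers a question from [10] on more general convex costs.

## 1 The UFL problem

### 1.1 Formulations

Let $M=\{1,\dots,m\}$ be the facilities and $N=\{1,\dots,n\}$ the customers. We scale so that $0<q_{ij}\le1$. The model of [10] is

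$$\begin{aligned}\min\ \ &c^Ty+\textstyle\sum_{j}\phi_j\\ \text{subject to: }\ &\textstyle\sum_i q_{ij}x_{ij}^2\le\phi_j,\qquad \sum_i x_{ij}=1,\qquad 0\le x_{ij}\le y_i,\qquad y\in\{0,1\}^M .\end{aligned}$$

Relaxing $y$ to $[0,1]^M$ gives the *natural relaxation*. If $S$ is the set of open facilities, customer $j$ costs $1/\sum_{i\in S}1/q_{ij}$.

The *perspective relaxation* [9, 11] also replaces $x_{ij}^2$ by $x_{ij}^2/y_i$, and it is a second-order cone program. It gives $F=\sum_j\phi_j$, with

$$\phi_j(y)=\min\Big\{\sum_i q_{ij}x_{ij}^2/y_i\ :\ \sum_ix_{ij}=1,\ 0\le x_{ij}\le y_i\Big\}.$$

By Cauchy–Schwarz, $1/\phi_j(y)\le\sum_i y_i/q_{ij}$. Summing over sets of customers recovers the simple subset customer-cost bounds of [10].

Substituting $x_{ij}=y_iu_i$ and dualizing the equation gives the standard dual form (compare [8])

$$\phi_j(y)=\sup_{\rho\ge0}\Big\{2\rho-\sum_i y_i\,g(\rho,q_{ij})\Big\},\qquad g(\rho,q):=\begin{cases}\rho^2/q,&\rho\le q,\\ 2\rho-q,&\rho\ge q.\end{cases}\tag{1}$$

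### 1.2 Random instances

Facilities and customers are independent random points in a set of diameter one in $\mathbb R^d$. Each has a density bounded by a fixed constant, and $q_{ij}$ is the Euclidean distance. The $c_i$ are uniform on $[a,a+\sigma]$, independently of each other and of the points.

Put $k:=(mn/\sigma)^{1/3}$, so that $\sigma/m=n/k^3$. For a fixed $\alpha\ge0$, we assume throughout that

$$m\le n,\qquad \ln^2n\le k\le\min\{m,\ n/\ln^2n\},\qquad 0\le a\le\alpha n/k^2 .\tag{2}$$

Implicit constants, and constants named $C$, depend only on $d$, $\alpha$, the density bound, and $\varepsilon$ where it appears. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

The usual test instances [11] take points in the unit square, coefficients equal to 50 times the distance, and opening costs in $[1,100]$. After scaling, they meet the last condition of (2) with $\alpha=1$ whenever $m^2/n\le6\cdot10^5$. A fixed $a>0$ with fixed $\sigma$ and $m=\Theta(n)$ eventually violates that condition, and we make no claim about that limit.

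## 2 B&B with random linear costs

In this section $F$ is arbitrary. The $c_i$ are independent and nonnegative, with densities at most $1/\sigma$.

We call $F$ *smooth up to level $U$*, with *curvatures* $L_1,\dots,L_m>0$, if the following holds. At every $y$ with $F(y)\le U$ there is a subgradient $\nabla F(y)$, continuous in $y$, such that

$$F(y+te_i)\le F(y)+t\nabla_iF(y)+L_it^2/2\qquad\text{whenever } y+te_i\in[0,1]^m.\tag{3}$$

We assume this property and write $r_i(y):=\nabla_iF(y)+c_i$ for the *reduced cost*. Put $\Lambda:=\sum_iL_i/\sigma$, and let $z_0$ be the value of the root relaxation.

B&B branches on a variable that is fractional in the solution of the current relaxation. With best-bound node selection, it branches only at nodes of value at most $z^*$ [5, Lemma 1].

### 2.1 Small reduced costs

For $I\subseteq M$ and $s\in[0,1]^I$, let $y(I,s)$ minimize $G$ over the cube subject to $y_I=s$. This point does not depend on the costs $c_i$ with $i\in I$. If the minimum is finite, the minimizer is almost surely unique. Indeed, the optimal value is concave in the other costs, so it is differentiable almost everywhere, and every minimizer gives a supergradient.

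Call the subproblem $(I,s)$ *low* if $F(y)+\sum_{i\notin I}c_iy_i\le U$ at its minimizer. A feasible point with $F(y)\le U$ is a minimizer exactly when

$$r_i(y)\ge0\ \text{ if }y_i<1,\qquad r_i(y)\le0\ \text{ if }y_i>0\qquad(i\notin I).\tag{4}$$

For $\beta=\infty$, we read $e^{-\beta|r|}$ as the indicator of $r=0$.

**Lemma 2.1.** *Let $y=y(I,s)$, $J\subseteq M\setminus I$ and $0<\beta\le\infty$. Then*

$$\mathbb E\Big[\mathbf 1_{\rm low}\prod_{i\in J}e^{-\beta|r_i(y)|}\Big]\le\prod_{i\in J}\frac{L_i+2/\beta}{\sigma}.$$

*Proof.* We use induction on $|J|$, for all $(I,s)$ at once. The case $J=\emptyset$ is clear. Choose $i\in J$ and fix every cost except $c_i$. Let $y^t$ be the minimizer with the extra constraint $y_i=t$, and set

$$W(t)=F(y^t)+\sum_{l\notin I\cup\{i\}}c_ly^t_l,\qquad \theta(t)=-\nabla_iF(y^t),\qquad h(t)=\mathbf 1[W(t)\le U]\prod_{l\in J\setminus\{i\}}e^{-\beta|r_l(y^t)|}.$$

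By Fubini's theorem, we may assume that $y^t$ is unique, where $W$ is finite, for $t=0$, $t=1$ and almost every other $t$.

The function $W$ is convex. For $t$ in the interval $\{W\le U\}$, convexity, (3) and (4) give

$$0\le W(t')-W(t)+(t'-t)\theta(t)\le L_i(t'-t)^2/2 .$$

Hence $\theta=-W'$ is nonincreasing and $L_i$-Lipschitz on that interval.

Suppose that $(I,s)$ is low and $y_i=t$. Then $W(t)\le U$, $y=y^t$ and $r_i=c_i-\theta(t)$. We integrate over $c_i$ with respect to Lebesgue measure.

- If $t=0$, then $c_i\ge\theta(0)$, and the contribution is at most $h(0)/\beta$.
- If $t=1$, then $c_i\le\theta(1)$, and the contribution is at most $h(1)/\beta$.
- If $0<t<1$, then $c_i=\theta(t)$, and the contribution is at most $L_i\int_0^1h(t)\,dt$.

Multiply by $1/\sigma$ and apply the induction hypothesis to each $\mathbb E\,h(t)$. □

Taking $\beta=1/x$ gives, for $x>0$,

$$\Pr\big[\text{low, and }|r_i(y)|\le x\text{ for all }i\in J\big]\le\prod_{i\in J}\frac{e(L_i+2x)}{\sigma}.\tag{5}$$

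**Lemma 2.2.** *If $z^*\le U$, then every $y\in[0,1]^m$ satisfies $z^*\le G(y)+\frac18\sum_{i:\,0<y_i<1}L_i$.*

*Proof.* Suppose that $G(y)\le z^*$, so that (3) applies. Round a fractional $y_i$ up with probability $y_i$, and down otherwise. The expected increase in $G$ is at most $L_iy_i(1-y_i)/2\le L_i/8$. Keep the better outcome, and repeat until the value is at least $z^*$. □

### 2.2 Stable assignments

A few variables may have very large curvature, so the root gap alone does not control the tree. We therefore count partial assignments that are nearly optimal with respect to single flips.

For $\eta\in\{0,1\}^t$, let $y(\eta)$ be the minimizer with the first $t$ variables fixed to $\eta$. Reduced costs in this subsection are evaluated at $y(\eta)$. Given $\gamma\ge0$, put $w_i=\gamma+L_i/2$. Call $\eta$ *$\gamma$-stable* if $G(y(\eta))\le U$ and $(2\eta_i-1)r_i\le w_i$ for all $i\le t$. Define

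$$I(\eta)=\{i\le t:|r_i|\le w_i\},\qquad Z(t,\gamma,\beta)=\sum_{\eta\ \gamma\text{-stable}}2^{|I(\eta)|}\prod_{i>t}\big(1+e^{-\beta|r_i|}\big).$$

**Lemma 2.3.** $\ \mathbb E\,Z(t,\gamma,\beta)\le\exp\big(4\Lambda+8t\gamma/\sigma+2m/(\beta\sigma)\big)$.

*Proof.* Let $\eta$ be $\gamma$-stable and $I=I(\eta)$. For $i\le t$ outside $I$ we have $(2\eta_i-1)r_i<0$, so (4) holds for $i$. Thus $y(\eta)=y(I,\eta_I)$, and this subproblem is low. In particular, $(I,\eta_I)$ determines $\eta$.

We can therefore bound $Z$ by a sum over all $I\subseteq\{1,\dots,t\}$ and $s\in\{0,1\}^I$, retaining the conditions that $(I,s)$ is low and that $|r_i|\le w_i$ on $I$. Since $y(I,s)$ does not depend on $c_I$, integrating over $c_I$ gives a factor of at most $\prod_{i\in I}2w_i/\sigma$. Expanding the product over $i>t$ and applying Lemma 2.1, we obtain

$$\mathbb E\,Z\le\prod_{i\le t}\Big(1+\frac{8w_i}{\sigma}\Big)\prod_{i>t}\Big(1+\frac{L_i+2/\beta}{\sigma}\Big).$$

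The claim follows from $1+x\le e^x$. □

### 2.3 Tree size

The three lemmata give our general bound.

**Theorem 2.4.** *Let $n\ge\max\{m,3\}$, $A\ge1$ and $\tau=\lceil m/\ln n\rceil$. Suppose that $F$ is smooth up to level $U$, with*

$$L_i\le A\sigma/\min\{i,\tau\}\qquad(i\in M).$$

*Run best-bound B&B, always branching on the fractional variable of least index. The probability that $z^*\le U$ and the tree has more than $n^{46A^2}$ nodes is at most $2/n$.*

*Proof.* The hypothesis gives $\Lambda\le A(1+\ln\tau+m/\tau)\le3A\ln n$. We work on the event $z^*\le U$.

*Gaps.* For $0\le t<\tau$, let $z_t=\min_{\eta\in\{0,1\}^t}G(y(\eta))$. If $G(y(\eta))\le U$, then flipping a coordinate $i\le t$ of $y(\eta)$ changes $G$ by at most $L_i/2-(2\eta_i-1)r_i$. The new value is at least $z_t$. Therefore

$$G(y(\eta))\le\min\{U,\ z_t+\gamma\}\quad\Longrightarrow\quad\eta\text{ is }\gamma\text{-stable}.\tag{6}$$

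So an assignment attaining $z_t$ is $0$-stable. If its solution has $f$ fractional coordinates, then $2^f\le Z(t,0,\infty)$.

By Lemma 2.3 and Markov's inequality, except with probability $n^{-2}$ we have $2^f\le n^{12A+2}$, and hence $f\le21A\ln n$. Each fractional coordinate has curvature at most $A\sigma/(t+1)$. Lemma 2.2 then gives

$$z^*-z_t\le\gamma_t:=3A^2\sigma\ln n/(t+1).\tag{7}$$

Assume from now on that (7) holds for all $t<\tau$.

*Anchors.* For a branched node $\nu$, take the largest index branched on at $\nu$ or its ancestors. The *level* of $\nu$ is the minimum of this index and $\tau$. Its *anchor* is the first node of that level on the path from the root to $\nu$.

An anchor of level $t+1$ fixes only variables of index at most $t$, and it branches on an index above $t$. So the first $t$ coordinates of its solution form some $\eta\in\{0,1\}^t$, and its solution is $y(\eta)$. By (6) and (7), $\eta$ is $\gamma_t$-stable. Two anchors of the same level are not on a common root path, so they fix some variable to opposite values. They therefore have different $\eta$.

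*Nodes with a given anchor.* Let $\nu$ have this anchor, and let $y^\nu$ be its solution. Let $\Phi$ be the set of variables $i$ that are fixed between the anchor and $\nu$ to a value other than $\lfloor y_i(\eta)\rfloor$. The set $\Phi$ and the depth of $\nu$ determine $\nu$, and there are at most $m$ possible depths. Convexity and (4) at the anchor give

$$z^*\ge G(y^\nu)\ge G(y(\eta))+\sum_ir_i\,\big(y^\nu_i-y_i(\eta)\big)\ge z_t+\sum_{i\in\Phi}|r_i|,$$

where the $r_i$ are evaluated at $y(\eta)$. Hence $\sum_{i\in\Phi}|r_i|\le\gamma_t$. In particular, $\Phi\cap\{1,\dots,t\}\subseteq I(\eta)$.

If $t+1<\tau$, then $\Phi\subseteq I(\eta)\cup\{t+1\}$ and $r_{t+1}=0$. So level $t+1$ contains at most $m\,Z(t,\gamma_t,\infty)$ branched nodes.

If $t+1=\tau$, take $\beta=\tau/\sigma$ and bound the indicator of $\sum_{i\in\Phi}|r_i|\le\gamma_t$ by $\exp\big(\beta\gamma_t-\beta\sum_{i\in\Phi,\,i>t}|r_i|\big)$. This level contains at most $m\,e^{\beta\gamma_t}Z(t,\gamma_t,\beta)$ branched nodes.

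By Lemma 2.3, each of these bounds has expectation at most

$$m\,n^{3A^2+12A+24A^2+2}\le m\,n^{41A^2}.$$

Apply Markov's inequality with failure probability $n^{-2}$ at each level. The total failure probability is at most $2\tau/n^2\le2/n$. Otherwise at most $n^{45A^2}$ nodes are branched, and the tree has at most $n^{46A^2}$ nodes. □

## 3 Separable quadratic UFL

We now let $F$ be the perspective function (1), on the instances of Section 1.2.

### 3.1 Curvature

**Lemma 3.1.** *There is an $H\ge1$, constant for $d\ge2$ and $\Theta(\ln n)$ for $d=1$, such that with probability $1-n^{-\omega(1)}$:*

*(a) $\sum_j\min\{k,1/q_{ij}\}\le Hn$ for every $i$;*

*(b) the number of facilities with $c_i\le a+n/k^2$ lies in $[k/2+1,\,2k]$.*

*Put $C_0=2\alpha+5$, $U=C_0n/k$ and $K=k/(2HC_0)$. Under (b), $z^*\le U-n/k$, even if any one facility is forbidden. Under (a), $F(y)\le U$ implies $\sum_iy_i\ge2K$.*

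*Proof.* Given the position of facility $i$, we have $\Pr[q_{ij}\le t]=O(t^d)$. So each term in (a) has mean $O(1)$ for $d\ge2$ and $O(\ln n)$ for $d=1$. The count in (b) has mean $k$. Both claims follow from Chernoff bounds and (2).

Opening the facilities in (b), with any one omitted, costs at most $2k(\alpha+1)n/k^2+2n/k=U-n/k$.

Finally, $g(\rho,q)\le\rho^2\min\{2/\rho,1/q\}$. Using a common $\rho\ge2/k$ in (1) gives

$$F(y)\ge2n\rho-Hn\rho^2\sum_iy_i.\tag{8}$$

Take $\rho=U/n$. □

Assume (a), and take $n$ large enough that $K\ge4$. Let $Y=\{y\in[0,1]^m:\sum_iy_i\ge K\}$. For $y\in Y$, the maximizer $\rho_j(y)$ in (1) is the solution of

$$s_j(\rho,y):=\sum_iy_i\min\{1,\rho/q_{ij}\}=1 .$$

Since $q_{ij}\le1$, we have $\rho_j(y)\le1/K$. Formula (1) gives a subgradient

$$\nabla_iF(y)=-\sum_jg(\rho_j(y),q_{ij}),\qquad 0\le-\nabla_iF(y)\le Hn/K^2.\tag{9}$$

Define

$$\kappa_i:=\frac1n\sum_j\min\{k^2,q_{ij}^{-2}\},\qquad L_i:=\frac{4n\kappa_i}{K^3},\qquad D(y',y):=F(y')-F(y)-\nabla F(y)^T(y'-y).$$

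For $d\ge2$, $L_i$ is a constant multiple of $\kappa_i\sigma/m$.

**Lemma 3.2.** *$F$ is smooth up to level $U$ with curvatures $L_i$. Moreover, for $y,y'\in Y$,*

$$D(y',y)\ge\frac K2\sum_j\big(\rho_j(y')-\rho_j(y)\big)^2,\qquad\big(\nabla_iF(y')-\nabla_iF(y)\big)^2\le2L_i\,D(y',y).\tag{10}$$

*Proof.* Wherever $s_j(\rho,y)\le2$, the facilities with $q_{ij}\le\rho$ have total $y$-mass at most 2. The right derivative of $s_j$ in $\rho$ is then at least $K-2\ge K/2$. It follows that

$$|s_j(\rho,y)-1|\ge\tfrac K2|\rho-\rho_j(y)|\qquad(y\in Y,\ 0\le\rho\le1/K).\tag{11}$$

(If $s_j(\rho,y)>2$, the left side exceeds 1 and the right side is at most $1/2$.)

The expression maximized in (1) has derivative $2(1-s_j)$. Also, $D(y',y)$ is the total loss from using $\rho_j(y)$ in place of $\rho_j(y')$ at the point $y'$. Integrating (11) gives the first inequality of (10).

Put $u_{ij}=\min\{1,1/(Kq_{ij})\}$, so that $\frac4K\sum_ju_{ij}^2\le L_i$. Since $\partial g/\partial\rho\le2u_{ij}$ on $[0,1/K]$,

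$$|\nabla_iF(y')-\nabla_iF(y)|\le2\sum_ju_{ij}\,|\rho_j(y')-\rho_j(y)|.\tag{12}$$

Cauchy–Schwarz gives the second inequality of (10).

If $y'=y+te_i$, then $|s_j(\rho_j(y),y')-1|\le|t|u_{ij}$. By (11), $|\rho_j(y')-\rho_j(y)|\le2|t|u_{ij}/K$. By (12), $\nabla_iF$ is $L_i$-Lipschitz in $y_i$ on $Y$. Inequality (11) also shows that each $\rho_j$ is continuous. Finally, $F(y)\le U$ implies $\sum_iy_i\ge K+1$, so the segment in (3) stays in $Y$. □

### 3.2 The plane

In the plane, a typical $\kappa_i$ is $O(\ln n)$. A facility with an unusually close customer can have a much larger value.

**Lemma 3.3.** *Let $d=2$. With probability $1-O(1/\ln n)$, the $i$-th largest of $\kappa_1,\dots,\kappa_m$ is $O(\max\{m/i,\ln n\})$ for every $i$. If $k\le\sqrt n$, then with high probability $\max_i\kappa_i=O(\ln n)$.*

*Proof.* Let $V_{ij}=\min\{k^2,q_{ij}^{-2}\}/n$ if $q_{ij}<n^{-1/2}$, and $V_{ij}=0$ otherwise. With $S_i=\sum_jV_{ij}$,

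$$\kappa_i\le\sum_j\min\{1,\ q_{ij}^{-2}/n\}+S_i .$$

Condition on the facility positions. The first sum has independent terms in $[0,1]$ and mean $O(\ln n)$. By a Chernoff bound, with probability $1-O(1/n)$ it is $O(\ln n)$ for all $i$. If $k\le\sqrt n$, this sum alone bounds $\kappa_i$, which proves the second claim.

On the same event, each facility has $O(\ln n)$ customers within distance $n^{-1/2}$. By (2), $S_i=O(k^2\ln n/n)=O(m/\ln n)$.

We have $\Pr[V_{ij}>t]=O(1/(n\max\{1,t\}))$. For $x\ge1$, the sum $\sum_j\min\{V_{ij},x\}$ thus has mean $O(1+\ln x)$ and variance $O(x)$. Its second moment is $O(x)$, so $\Pr[S_i>x]=O(1/x)$.

Suppose that facilities $i$ and $l$ are more than $2n^{-1/2}$ apart. Then $V_{ij}V_{lj}=0$, so increasing functions of these two nonnegative variables have nonpositive covariance. This property, negative association, is preserved under independent unions and under increasing functions of disjoint sets of variables [12]. Hence the events $S_i>x$ and $S_l>x$ have nonpositive covariance.

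The expected number of other pairs, including $i=l$, is $O(m+m^2/n)=O(m)$. So the number of $i$ with $S_i>x$ has conditional mean $O(m/x)$ and expected conditional variance $O(m/x)$. By Chebyshev's inequality, it is $O(m/x)$ except with probability $O(x/m)$. Summing over the powers of two $x=O(m/\ln n)$ proves the first claim. □

We can now state the main result.

**Theorem 3.4.** *Let $d=2$ and assume (2). Apply best-bound B&B to the perspective relaxation, branching on the fractional variable with the largest $\kappa_i$ and breaking ties by index. With probability $1-O(1/\ln n)$, it finds an optimal solution and proves its optimality with $n^{O(1)}$ nodes.*

*Proof.* Condition on positions satisfying Lemmata 3.1(a) and 3.3, and renumber the facilities in branching order. By Lemma 3.2, $F$ is smooth up to level $U$ with $L_i=O(\sigma\max\{1/i,\ \ln n/m\})$. Since $\tau\le2m/\ln n$, Theorem 2.4 applies with a constant $A$. Lemma 3.1(b) bounds the probability that $z^*>U$. □

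### 3.3 Higher dimensions

**Theorem 3.5.** *Assume (2). Either let $d\ge3$, or replace the distances by an arbitrary matrix with entries in $[\varepsilon,1]$, chosen independently of $c$. For every $\delta>0$ there is a constant $C_\delta$ such that, for large $n$, best-bound B&B on the perspective relaxation uses at most $C_\delta$ nodes with probability at least $1-\delta$. This holds for every choice of fractional branching variables.*

*Proof.* For the matrix, Lemma 3.1 holds with $H=1/\varepsilon$. In both cases $\mathbb E\,q_{ij}^{-5/2}=O(1)$, so $\mathbb E\,\kappa_i^{5/4}=O(1)$ by Jensen's inequality. Put $\ell_i=mL_i/\sigma$. Except with probability $\delta/4$, we have $\frac1m\sum_i\ell_i^{5/4}\le B$ for a constant $B$ depending on $\delta$. Condition on such a $q$ satisfying Lemma 3.1(a), and work on the event $z^*\le U$.

Let $y^0$ be the root solution and $\gamma=z^*-z_0$. By Lemma 2.2,

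$$(m\gamma/\sigma)^{1/4}\le\sum_{i:\,0<y^0_i<1}\ell_i^{1/4}.$$

By Lemma 2.1, the right side has expectation at most $B$. So $\gamma\le b\sigma/m$, where $b=(4B/\delta)^4$, except with probability $\delta/4$.

Suppose that $y_i$ is fractional in the solution $y$ of a branched node. Then $r_i(y)=0$, and $D(y,y^0)\le G(y)-z_0\le\gamma$ by (4). Now (10) gives

$$|r_i(y^0)|\le(\sigma/m)\sqrt{2b\ell_i}.$$

By (5), the expected number of indices with this property is at most $\frac em\sum_i(\ell_i+2\sqrt{2b\ell_i})$. This is bounded in terms of $\delta$. Except with a further probability $\delta/4$, the whole tree therefore branches on a bounded set of variables. □

## 4 Lower bounds

In this section a *tree* is a binary tree of variable fixings in which every leaf has relaxation value at least $z^*$. Every completed run of B&B produces one, whatever its branching and node selection rules.

### 4.1 The natural relaxation

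**Theorem 4.1.** *Let $d\ge2$, assume (2), and let $k=o(m)$. With high probability, every tree for the natural relaxation has $2^{\Omega(k)}$ leaves. This remains true after adding the strengthened variable upper bound inequalities of [10],*

$$q_{ij}x_{ij}+(1-y_i)\Big/\sum_{l\ne i}1/q_{lj}\ \le\ \phi_j .$$

*Proof.* A solution opening at most $k/(2H)$ facilities costs at least $2n/k$, by (8) with $\rho=2/k$. With high probability, at most $k/(4H)$ facilities cost less than $n/(8Hk^2)$. So $z^*\ge\delta n/k$, where $\delta=1/(32H^2)$.

Let $t=\lceil6k/\delta\rceil$, and let $Q$ consist of the $2t$ cheapest facilities. With high probability, each costs $O(n/k^2)$.

Consider a node that fixes at most $\delta'k$ variables of $Q$ and fixes variables outside $Q$ only to zero. Choose $t$ free facilities of $Q$, and set $y_i=x_{ij}=1/t$ on them. Set all other $x_{ij}$ and free $y_i$ to zero, and let $\phi_j=2/t$. This point satisfies all the constraints. Its value is at most

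$$2n/t+(\delta'k+1)\cdot O(n/k^2),$$

which is below $z^*$ for a small constant $\delta'$. So the node is not a leaf.

Follow both children when the branching variable is in $Q$, and the zero child otherwise. This reaches at least $2^{\lfloor\delta'k\rfloor}$ leaves. □

This argument does not cover the cardinality-based inequalities of [10].

### 4.2 The perspective relaxation in the plane

**Lemma 4.2.** *If $z^*\le U$ and all $L_i\le L$, then every tree has at least $2^{2(z^*-z_0)/L}$ leaves.*

*Proof.* Consider a node of value $z<z^*$. If its branching variable is fractional, both children have value at most $z+L/2$, by (3) and (4). Otherwise one child has value $z$. Apply induction from the leaves. □

**Theorem 4.3.** *Let the points be uniform in a square. Assume (2), $a=0$, $n^\varepsilon\le k\le\sqrt n$ and $k=o(m)$. With probability $\Omega(1)$, every tree for the perspective relaxation has $n^{\Omega(1)}$ leaves.*

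*Proof.* Let $R_i=\{j:k^{-0.9}\le q_{ij}\le k^{-0.6}\}$. By Lemmata 3.1 and 3.3 and Chernoff bounds, with high probability the positions satisfy Lemma 3.1(a) and, for every $i$:

- $L_i\le L$, where $L=\Theta(\sigma\ln n/m)=\Theta(n\ln n/k^3)$;
- $\sum_{j\in R_i}q_{ij}^{-2}=\Omega(n\ln n)$;
- $O(m\ln n/k)$ facilities lie within distance $k^{-1/2}$ of facility $i$.

Call this event $\mathcal G$, and work on it. Let $Q=\{l:c_l\le Hn/K^2+L\}$. By (3), (4) and (9), a free variable that is positive in a low subproblem belongs to $Q$. If $z^*\le U$, so does every facility in the integer optimum.

Put $T_{ij}=\sum_{l\in Q\cup\{i\}}1/q_{lj}$. Call $i$ *good* if the average of $T_{ij}$ over $R_i$, with weights $q_{ij}^{-2}$, is at most $Ck$. Each facility belongs to $Q$ with probability $O(k/m)$. By Markov's inequality over the other facilities and their costs, $i$ is good with probability at least $0.9$ when $C$ is large. Goodness does not depend on $c_i$.

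*Claim.* Let $i$ be good, and let $y,y'\in Y$ vanish outside $Q\cup\{i\}$, with $|y_i-y_i'|\ge1/3$. Suppose that they differ in at most $k^{0.05}$ other facilities, none within distance $k^{-1/2}$ of $i$. Then

$$\frac K2\sum_{j\in R_i}\big(\rho_j(y')-\rho_j(y)\big)^2=\Omega(L).$$

To see this, fix $j\in R_i$ and put $\rho=\rho_j(y)$. Then $1/T_{ij}\le\rho<q_{ij}$, and

$$|s_j(\rho,y')-1|\ge\rho\big(1/(3q_{ij})-2k^{0.55}\big)\ge\rho/(4q_{ij}).$$

The function $s_j(\cdot,y')$ is $T_{ij}$-Lipschitz. Hence $|\rho_j(y')-\rho|\ge1/(4q_{ij}T_{ij}^2)$. Squaring, summing and applying Jensen's inequality proves the claim.

*Many variables are far from integral.* Fix $i$. Let $y$ and $y'$ be the minimizers with $y_i=1/3$ and $y_i=2/3$. With high probability both subproblems are low, by Lemma 3.1. In the notation of Lemma 2.1, put $\Delta=\theta(1/3)-\theta(2/3)$, so that $\Delta\le L/3$. By (4),

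$$D(y',y)+D(y,y')=\sum_l\big(r_l(y')-r_l(y)\big)(y'_l-y_l)\le\Delta/3 .$$

By (10), every reduced cost changes by at most $L$. If $l\ne i$ and $y_l\ne y_l'$, then $r_l(y)r_l(y')\le0$, so $|r_l(y)|\le L$. By (5), this has probability $O(\ln n/m)$ for each $l$.

Thus, with probability at least $0.8$, the claim applies and gives $\Delta=\Omega(L)$. This event does not involve $c_i$. The root solution $y^0$ has $y_i^0\in[1/3,2/3]$ whenever $c_i\in(\theta(2/3),\theta(1/3))$. By (9), that interval lies in $[0,\sigma]$.

Let $X$ count the good $i$ with $y^0_i\in[1/3,2/3]$, and set $X=0$ unless $\mathcal G$ holds and $z^*\le U$. We have shown that $\mathbb EX=\Omega(mL/\sigma)=\Omega(\ln n)$. Lemma 2.1 gives $\mathbb EX^2=O(\ln^2n)$. By the Paley–Zygmund inequality, $X=\Omega(\ln n)$ with probability $\Omega(1)$.

*The gap is large.* By Lemmata 2.1 and 2.2, with high probability $z^*-z_0\le L\ln^2n$. The integer optimum $y^*$ then differs from $y^0$ only on

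$$\Gamma=\{l:|r_l(y^0)|\le L\ln^2n\}.$$

Apply (5) to single facilities and to pairs. With high probability, $|\Gamma|\le k^{0.05}$ and no two members of $\Gamma$ are within distance $k^{-1/2}$. The sets $R_i$, $i\in\Gamma$, are then disjoint. The claim and (10) give $z^*-z_0\ge D(y^*,y^0)=\Omega(LX)$. Lemma 4.2 completes the proof. □

We do not prove this lower bound for $k>\sqrt n$.

### 4.3 The perspective relaxation on the line

**Theorem 4.4.** *Let the points be uniform in $[0,1]$. Assume (2), $a=0$ and $n^\varepsilon\le k\le m^{1-\varepsilon}$. The logarithm of the least number of leaves in a tree for the perspective relaxation has expectation $\Omega(k/\ln^{35}n)$.*

*Proof.* Write $\lambda=\ln n$, so that $K=\Theta(k/\lambda)$. With high probability all $\kappa_i$ are $O(k)$. Then some $L=\Theta(\lambda^3n/k^2)$ bounds every $L_i$ and the quantity $Hn/K^2$ in (9).

Let $Q=\{i:c_i\le2L\}$. With high probability $|Q|=\Theta(\lambda^3k)$. By (3), closing a facility outside $Q$ improves any integer solution with $F\le U$.

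Put $T=\lambda^5k$, and call the customers within distance $1/(2T)$ of a facility its *neighbors*. With high probability, every facility has $\Omega(n/T)$ neighbors. Call $i\in Q$ *good* if each of its neighbors $j$ satisfies $\sum_{l\in Q\setminus\{i\}}1/q_{lj}\le T$. Distinct good facilities have no common neighbor.

The probability that another member of $Q$ is within $1/T$ of $i$ is $O(\lambda^{-2})$. The reciprocal distances from $i$ to the more distant members have expected sum $O(\lambda^4k)$. By Markov's inequality, with high probability at least half of $Q$ is good. Condition on $Q$ and on positions with all these properties. The costs in $Q$ are then independent and uniform on $[0,2L]$.

Let $y,y'\in Y$ be integer solutions supported on $Q$ that differ in $X$ good facilities, and let $\bar y$ be their midpoint. A neighbor $j$ of a good facility has $\rho_j\le1/(2T)$ if that facility is open, and $\rho_j\ge1/T$ if it is closed. Applying (10) to $D(y,\bar y)+D(y',\bar y)$ gives

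$$F(y)+F(y')-2F(\bar y)\ge\frac K4\sum_j\big(\rho_j(y)-\rho_j(y')\big)^2\ge2wX,\tag{13}$$

for some $w=\Theta(n/(\lambda^{16}k^2))$.

Let $y$ be the integer optimum. Let $y'$ be the integer optimum after each good cost is raised by $\xi_iw$, where the $\xi_i$ are independent fair bits. By Lemma 3.1 and $w|Q|=o(n/k)$, with probability $1-n^{-\omega(1)}$ both have $F\le U$, even if one facility is forbidden. Optimality of $y'$ gives $G(y')\le z^*+wX$. By (13),

$$z_0\le G(\bar y)\le z^*-wX/2 .$$

It remains to estimate $X$. Fix a good $i$ and all the randomness except $c_i$ and $\xi_i$. Then $y'_i=1$ exactly when $c_i+\xi_iw$ is below a threshold $\theta$. Closing $i$ in the best solution that uses it shows that $\theta\le2L$. Opening $i$ in the best solution that avoids it saves at least $1/(2T)$ for each neighbor, so $\theta=\Omega(n/T^2)$. In particular, $\theta\ge w$.

When $\theta-w<c_i<\theta$, we have $y'_i=1-\xi_i$, while $y_i$ does not depend on $\xi_i$. So $\Pr[y_i\ne y_i']\ge w/(4L)$, and $\mathbb EX=\Omega(k/\lambda^{16})$. By Lemma 4.2, every tree has at least $2^{wX/L}$ leaves, and $w/L=\Theta(\lambda^{-19})$. □

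## 5 UFL with more general convex costs

Theorem 2.4 applies to any convex transportation cost for which suitable curvatures can be established. The dual form (1) also extends, and it settles a question left open in [10, Section 4].

Consider one customer with cost $\sum_iq_i\zeta(x_i)$. Here $0<q_1\le\dots\le q_m$, and $\zeta$ is continuous, convex and nondecreasing on $[0,1]$. Let $z(h)$ be the least cost when exactly $h$ facilities are open. The question is whether $z$ is discrete convex, as it is in the quadratic case.

**Proposition 5.1.** *For $1\le h\le m-2$, $\ z(h)+z(h+2)\ge2z(h+1)$.*

*Proof.* Subtracting $\zeta(0)$ changes $z$ by a constant, so assume that $\zeta(0)=0$. It is then optimal to open the first $h$ facilities. Duality gives

$$z(h)=\sup_\mu\Big\{\mu-\sum_{i\le h}g_i(\mu)\Big\},\qquad g_i(\mu)=\max_{0\le u\le1}\{\mu u-q_i\zeta(u)\}.$$

Since $\zeta\ge0$, the numbers $g_i(\mu)$ are nonincreasing in $i$. The expression in the supremum is therefore discrete convex in $h$ for each $\mu$, and so is the supremum. □

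Consequently, the lines through consecutive values of $z$ give valid customer-cost inequalities, and no lower convex envelope needs to be computed.

## References

[1] S. Ahn, C. Cooper, G. Cornuéjols and A. Frieze, Probabilistic analysis of a relaxation for the $k$-median problem. *Mathematics of Operations Research* 13:1–31, 1988.

[2] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35:855–881, 2006.

[3] S. Borst, D. Dadush, S. Huiberts and S. Tiwari, On the integrality gap of binary integer programs with Gaussian data. *Mathematical Programming* 197, 2023.

[4] S. Borst, D. Dadush and D. Mikulincer, Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

[5] S.S. Dey, Y. Dubey and M. Molinaro, Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[6] S.S. Dey, M. Molinaro and J. Xu, Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

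[7] M.E. Dyer and A.M. Frieze, Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research* 14:162–176, 1989.

[8] M. Fischetti, I. Ljubić and M. Sinnl, Redesigning Benders decomposition for large-scale facility location. *Management Science* 63:2146–2162, 2017.

[9] A. Frangioni and C. Gentile, Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming* 106:225–236, 2006.

[10] O. Günlük, J. Lee and R. Weismantel, MINLP strengthening for separable convex quadratic transportation-cost UFL. IBM Research Report RC24213, 2007.

[11] O. Günlük and J. Linderoth, Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming* 124:183–205, 2010.

[12] K. Joag-Dev and F. Proschan, Negative association of random variables with applications. *Annals of Statistics* 11:286–295, 1983.

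[13] T. Xu, S. Fattahi, A. Gómez and S. Küçükyavuz, Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385.
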